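# Activity spreading despite positive Hebbian reinforcement

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far positive Hebbian learning can confine the contact process on $\mathbb Z^d$ started from a single site. Engedal, Juhász and Kovács, who introduced the source, target and mutual learning rules, predicted confinement for every reinforcement factor $r>1$. For all three rules, we prove that this is true in one dimension and false in every higher dimension. For $d\ge2$ and any supercritical activation rate $\lambda$, activity spreads ballistically with positive probability if $r$ is close enough to $1$, and the survival probability tends to that of the standard process as $r\to1$. For large $r$, the activation rate needed for survival is of exact order $r$. In one dimension the process dies out for every $r>1$, but at supercritical rates, with probability bounded away from zero as $r\downarrow1$, it first travels a distance $\exp[\Theta(1/(r-1))]$. The proof for weak reinforcement covers any adaptation that begins sufficiently late at each site, including permanent immunity after a large fixed number of infections.

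## Introduction

In many spreading processes, a connection that has carried activity is more likely to be used again. Such feedback can trap activity in a small region, and it is natural to ask whether an arbitrarily weak feedback is enough to contain an outbreak.

Engedal, Juhász and Kovács [1] studied this question for the contact process (CP) [2]. In their models, each successful activation multiplies a connection weight by a factor $r$. They report that mutual and target learning localize activity for all $r>1$. For source learning in $d\ge2$, they expect a Griffiths phase, with a survival probability decaying as a power law, for all $r>1$ and all rates above $\lambda^*\approx3.306$. Their analysis in higher dimensions uses the limit $r\to\infty$, which they take to be representative. A related directed edge reinforced random walk is rigorously known to become trapped in a loop [3].

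We show that this limit is not representative. In $d\ge2$, every finite $r>1$ has both an extinction regime and a spreading regime. As $r\to1$, spreading occurs at rates arbitrarily close to the critical point $\lambda_c$ of the standard CP.

The difficulty is that the usual monotone coupling fails: extra activity can train a region and so obstruct later activity. For the contact process with avoidance, which has the same difficulty, survival is known at sufficiently large rates [4,5]. For partial immunization [6,7], it is known when the reinfection rate is itself supercritical, or when first infections are fast enough for a comparison with percolation, as for the susceptible-infected-recovered (SIR) model [8]. Here the rate may be barely supercritical, and we assume nothing about the dynamics of a trained site.

Our argument combines the block construction of Bezuidenhout and Grimmett [9,10] with standard contour and restart methods [11]. The new step is to start the comparison from whichever site of a region is first used many times. At that moment no site of the region is trained, whatever has happened outside it.

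Section I defines the models. Section II treats one dimension and Section III higher dimensions. The proofs are given in Appendices A–C, after the Discussion.

## I. Model and Methods

Each site of $\mathbb Z^d$ is active or inactive. An active site $x$ recovers at rate $1$ and attempts to activate its neighbor $y$ at rate $\lambda p_{xy}$, where

$$p_{xy}=\frac{r^{u_{xy}}}{\sum_{z\sim x}r^{u_{xz}}}.$$

An attempt succeeds if $y$ is inactive. A success adds one to $u_{xy}$ (*source learning*), to $u_{yx}$ (*target learning*), or to both (*mutual learning*). Initially all $u_{xy}=0$ and only the origin is active.

Let $P_\infty(\lambda,r)$ be the probability that activity never dies out. The standard CP has $r=1$, and we write $\theta(\lambda)=P_\infty(\lambda,1)$. Thus $\theta(\lambda)>0$ exactly when $\lambda>\lambda_c=\lambda_c(d)$ [9].

Let $V$ be the set of sites that are ever active. Let $\xi(t)$ be the largest $\ell^1$ distance from the origin reached by time $t$, and call $\xi=\xi(\infty)$ the localization length. The process is dominated by a branching process, so it does not explode. From any state with at most $n$ active sites, it dies before its next attempt with probability at least $(1+\lambda)^{-n}$. Hence $P_\infty=\mathbb P(\xi=\infty)$.

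**Table I. Summary for $r>1$, valid for all three rules.** "Ballistic" means with positive probability.

| | $\lambda>\lambda_c$ fixed, $r\downarrow1$ | $\lambda/r$ large | $\lambda/r$ small |
|---|---|---|---|
| $d=1$ | extinction; $\ln\xi\asymp1/(r-1)$ with probability tending to $\theta(\lambda)$ | extinction | extinction |
| $d\ge2$ | ballistic; $P_\infty\to\theta(\lambda)$ | ballistic | extinction |

For weak reinforcement we work in a larger class of processes. Fix $\lambda'\le\lambda$ and give each site an independent Poisson clock of rate $1+\lambda$. Its rings are independently labeled as *recoveries* (rate $1$), *arrows* (rate $\lambda'/2d$ to each neighbor), or *free* (rate $\lambda-\lambda'$). The recoveries and arrows alone generate a standard CP of rate $\lambda'$.

Consider a process started from the origin and built, without anticipating the future, from these clocks and independent extra randomness. We assume that each site changes state finitely often in bounded time. The *age* of $x$ is the number of its rings that have found it active, and $H_x(k)\le\infty$ is the time at which its age reaches $k$. We call the process **$K$-delayed** if:

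- **(D1)** Before time $H_x(K)$, site $x$ becomes inactive only at its recovery rings.
- **(D2)** Before time $\min\{H_x(K),H_y(K)\}$, an arrow from an active $x$ to $y$ leaves $y$ active.

Sites of age $K$ or more may behave arbitrarily.

**Lemma 1.** *For $\lambda'<\lambda$ and $r\ne1$, each learning model can be realized as a $K$-delayed process with*

$$K=\left\lfloor\frac{\ln(\lambda/\lambda')}{|\ln r|}\right\rfloor. \tag{1}$$

*Proof.* A site has been activated at most once more than it has recovered. A site $x$ of age less than $K$ has therefore taken part in at most $K$ activations, as source or target. So $0\le u_{xy}\le K$ for all $y$, and

$$\lambda p_{xy}\ge\frac{\lambda e^{-K|\ln r|}}{2d}\ge\frac{\lambda'}{2d}.$$

Let such a site follow its arrows, and at a free ring attempt $y$ with probability $(\lambda p_{xy}-\lambda'/2d)/(\lambda-\lambda')$. Let an older site choose its direction from $p_{xy}$ at every arrow or free ring. This gives the correct rates. ∎

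## II. Positive reinforcement in one dimension

In one dimension the prediction of [1] holds. However, the localization length has an essential singularity at $r=1$.

**Theorem 1.** *Let $d=1$, with any of the three rules.*

*(a) For all $\lambda>0$, $r>1$ and integers $n\ge0$,*

$$\mathbb P(\xi>n)\le2(1-\beta)^n,\qquad \beta=\exp\left[-\frac{(8\lambda+4)r}{r-1}\right].$$

*In particular, $P_\infty(\lambda,r)=0$.*

*(b) For each $\lambda>\lambda_c$ there are constants $0<c<C<\infty$ such that*

$$\lim_{r\downarrow1}\mathbb P\left(e^{c/(r-1)}\le\xi\le e^{C/(r-1)}\right)=\theta(\lambda).$$

For a fully active chain, mean-field theory and simulations in [1] give a lifetime of order $1/(r-1)$. Each end of the visited interval advances at rate at most $\lambda$, so part (b) shows that a seed can live exponentially longer than this. The front keeps entering untrained sites, and it stops only after a rare fluctuation.

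## III. Higher dimensional systems

### A. Weak reinforcement

In higher dimensions the front can go around the places where such fluctuations occur.

**Theorem 2.** *Let $d\ge2$ and $\lambda>\lambda_c$, with any of the three rules. There is $v>0$, independent of $r$, such that each of*

$$P_\infty(\lambda,r),\qquad \mathbb P\Big(\liminf_{t\to\infty}\frac{\xi(t)}t\ge v\Big),\qquad \inf_{z\in\mathbb Z^d}\mathbb P(z\in V)$$

*tends to $\theta(\lambda)$ as $r\to1$ from either side.*

Thus, conditionally on survival, any given site is visited with probability close to one, however distant it is. The precise learning rule plays no role in the lower bounds.

**Theorem 3.** *Let $d\ge2$ and $\lambda_c<\lambda'\le\lambda$. There is $v>0$ such that, for each $\eta>0$ and all sufficiently large $K$, every $K$-delayed process satisfies*

$$\mathbb P\Big(\liminf_{t\to\infty}\frac{\xi(t)}t\ge v\Big)\ge\theta(\lambda')-\eta,\qquad \inf_z\mathbb P(z\in V)\ge\theta(\lambda')-\eta.$$

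For example, let each site of the standard CP become permanently immune at its $K$th recovery. This process is $K$-delayed with $\lambda'=\lambda$, and $K=1$ gives the SIR model. It is contained in the CP, so it dies out for $\lambda\le\lambda_c$. By Theorem 3, in $d\ge2$ it survives at any given $\lambda>\lambda_c$ once $K$ is large enough.

To see the mechanism, consider a tube of length of order $m$, where $m$ is a small multiple of $K$. The first site of the tube to reach age $m$ has had of order $m$ chances to launch a wave along it. One of these succeeds except with probability $e^{-cm}$. The wave brings both ends of the tube to age $m$ before any of its sites reaches age $K$, and the ends then start the adjacent tubes.

### B. Strong reinforcement

Confinement does hold when the reinforcement is large compared with the activation rate. This condition cannot be improved by more than a constant factor.

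**Theorem 4.** *For each $d\ge2$ there are constants $0<c_d<C_d<\infty$ such that, for all three rules and every $r\ge1$:*

*(a) If $\lambda\le c_dr$, then $\mathbb E|V|<\infty$, and hence $P_\infty(\lambda,r)=0$.*

*(b) If $\lambda\ge C_dr$, then $\liminf_{t\to\infty}\xi(t)/t\ge1$ with probability at least $1/2$.*

Define

$$r_-(\lambda)=\inf\{r\ge1:P_\infty=0\},\qquad r_+(\lambda)=\sup\{r\ge1:P_\infty>0\}.$$

For $d\ge2$ and every $\lambda>\lambda_c$, Theorems 2 and 4 give

$$r_-(\lambda)>1,\qquad \lambda/C_d\le r_-(\lambda)\le r_+(\lambda)\le\lambda/c_d. \tag{2}$$

Theorems 1(a) and 4(a) rest on the familiar locking of strongly reinforced urns [12]. An analogue of Theorem 4(a) for interacting urns on graphs is proved in [13]. Source learning needs an extra argument, because a site has no preferred direction until it has activated a neighbor. There we use the fact that a growing self-avoiding path can trap itself [14].

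## Discussion

For spreading from a seed, the picture of positive reinforcement in [1] holds in one dimension. In higher dimensions, Eq. (2) shows that confinement requires reinforcement above a threshold strictly larger than one, of order $\lambda$. In particular, at finite $r$ a Griffiths phase with vanishing survival probability must end before $\lambda=C_dr$. The spreading regime moves to infinite rates as $r\to\infty$, which explains why it is not seen in that limit.

We have not proved that $r_-=r_+$, or that the process dies out for $\lambda<\lambda_c$ when $r$ is close to one. Our theorems also do not address the density reached from a fully active lattice. If that density vanishes, as argued in [1], the regime found here should resemble the front with an inactive interior that [1] observed under negative reinforcement. One would then expect a transition in the dynamical percolation class, which could be tested by simulations at finite $r>1$.

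## Appendix A: Spreading with delayed adaptation

Fix $\lambda_c<\lambda'\le\lambda$. Positive constants $c,C$ depend only on $d,\lambda',\lambda$ and may change from line to line.

We use two facts about the supercritical standard CP [9,10].

**(F1)** On survival, the origin is almost surely active at arbitrarily large times, so its age tends to infinity. This follows from the complete convergence theorem [10, Part I, Theorem 2.27].

**(F2)** [10, Part I, Proposition 2.22.] For every $\varepsilon>0$ there are integers $n<a$ and a time $b>0$ with the following property. For every $(x,s)\in[-a,a]^d\times[0,b]$, with probability at least $1-\varepsilon$ there is

$$(y,t)\in[a,3a]\times[-a,a]^{d-1}\times[5b,6b]$$

such that every point of $(y+[-n,n]^d)\times\{t\}$ is reached from $(x+[-n,n]^d)\times\{s\}$ by an infection path inside $[-5a,5a]^d\times[0,6b]$.

We apply (F2) at rate $\lambda'$, with $\varepsilon$ fixed by $q:=8\varepsilon^{1/64}=1/10$. A fully active translate of $[-n,n]^d$ is called a *patch*.

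### 1. Trials in a tube

For a large integer $m$, put $L=2am$. A *tube* is an image under a lattice symmetry of

$$Q=[-5a,L+5a]\times[-5a,5a]^{d-1}.$$

Its *ends* are the images of $0$ and $Le_1$.

**Lemma 2.** *There is a constant $C_0$ such that the following holds for all large $m$ and all $x\in Q$. Let $\zeta$ be the CP of rate $\lambda'$ restricted to $Q$ and started from $\{x\}$. There are a stopping time $\sigma$ of the clocks in $Q$, with $1\le\sigma\le T:=C_0m$, and an event "success" determined by time $\sigma$, such that:*

1. *On success, each end has had at least $m$ rings that found it in $\zeta$ by time $\sigma$.*
2. *$\mathbb P(\text{success})\ge c$.*
3. *$\mathbb P(\text{failure},\ \sigma>t)\le Ce^{-ct}$ for all $t\ge0$.*

*Proof.* Choose $j_0\in\{0,\dots,m\}$ with $\|x-2aj_0e_1\|_\infty\le5a$. With probability at least $\delta>0$, independent of $m$ and $x$, the set $\zeta_1$ contains the patch centered at $2aj_0e_1$. If it does not, the trial fails and $\sigma=1$. We now condition on the patch being present and measure time from this moment.

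*Comparison lattice.* Let $M=C_1m$, where the integer $C_1\ge40$ is chosen below. Consider the vertices $(j,g)$ with $j-j_0+g$ even, and the edges $(j,g)\to(j\pm1,g+1)$. We call $j$ the column and $g$ the row. For $0\le j\le m$ and $0\le g\le M$, associate with $(j,g)$ the cell

$$(2aje_1+[-a,a]^d)\times[5bg,5bg+b].$$

The vertex $(j_0,0)$ is *reached* and carries the initial patch. Consider an edge that starts at a reached vertex below row $M$ and stays in the strip $0\le j\le m$. Apply to the patch of that vertex the appropriate translate or reflection of (F2). If the event occurs, the endpoint is reached. Otherwise the edge is *closed*. Each reached vertex carries the earliest patch produced in its cell in this way, with ties broken in a fixed order. All these patches are contained in $\zeta$.

Condition on the clocks up to time $5bg$. Whether an edge out of $(j,g)$ is closed then depends only on clocks whose first coordinate is within $7a$ of $2aj$, up to time $5bg+6b<5b(g+2)$. By the strong Markov property at the time of the patch, its conditional probability is at most $\varepsilon$. Split the edges into 16 classes according to direction, $g\bmod2$ and $j\bmod8$. Conditioning row by row within the largest class gives

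$$\mathbb P(N\text{ given edges are all closed})\le\varepsilon^{N/16}. \tag{A1}$$

*The contour.* Let $G\le M$ be the highest row reached, and choose a reached vertex $(j_1,G)$. Traverse the exterior boundary of the reached set clockwise. It is a circuit in the dual lattice, and each step changes the column by $\pm1$.

The dual vertices $(j_0,-1)$ and $(j_1,G+1)$, called the bottom and the top, split the circuit into a left part and a right part. A path of reached vertices from $(j_0,0)$ to $(j_1,G)$ separates these parts. Hence the left part avoids column $m+1$, and the right part avoids column $-1$.

Every rightward step crosses an edge directed out of the reached set. This edge is closed unless it starts in row $M$ or leaves the strip. In the latter case the step has an endpoint in column $-1$ or $m+1$.

*Early death.* Suppose that $G=g<M$, and take the following arc through the top. It starts just after the last visit of the left part to column $-1$, or at the bottom if there is no such visit. It ends just before the first visit of the right part to column $m+1$, or at the bottom if there is no such visit.

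The arc starts in column $0$ or $j_0$ and ends in column $m$ or $j_0$. So at least half of its steps go rightward, and all of these cross closed edges. Its length $\ell$ is at least $\min(g+2,m)$. There are at most $2g+1$ choices for the top, and at most $(\ell+1)4^\ell\le8^\ell$ paths of length $\ell$ through it. By (A1),

$$\mathbb P(G=g)\le(2g+1)\sum_{\ell\ge\min(g+2,m)}q^\ell,\qquad g<M. \tag{A2}$$

In particular, $\mathbb P(G<M)\le1/4$ for large $m$.

*Visits to the ends.* Suppose that $G=M$ but fewer than $M/8$ vertices of column $m$ are reached. The right part of the contour has length $\ell\ge M$ and makes at least $(\ell-m)/2$ rightward steps. At most $2(m+1)$ of these cross edges starting in row $M$, and at most $M/8$ cross edges leaving the strip. Since $M\ge40m$, at least $\ell/4$ rightward steps remain, and they cross closed edges. The right part ends at the bottom, so by (A1) this situation has probability at most $\sum_{\ell\ge M}q^\ell$. The same bound holds for column $0$.

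A patch in column $0$ or $m$ has conditional probability at least $\delta'>0$ of producing, within time $b$, a ring that finds the corresponding end in $\zeta$. Successive patches in one column are at least $9b$ apart in time. Choose $C_1\ge16/\delta'$. By a binomial tail bound, the probability that an end column has at least $M/8$ patches but its end has fewer than $m$ such rings is at most $Ce^{-cm}$.

Returning to the original time, set $\sigma=1+5bG+6b$. Declare success if $G=M$ and property 1 holds. We have shown that $\mathbb P(G=M,\ \text{failure})\le Ce^{-cm}$, so $\mathbb P(\text{success})\ge\delta/2$ for large $m$. Together with (A2), this also gives

$$\mathbb P(\text{failure},\ \sigma>t)\le Ce^{-ct}+Ce^{-cm}.$$

Property 3 follows because $\sigma\le C_0m$ for a suitable $C_0$. ∎

### 2. Blocked tubes

Consider any $K$-delayed process with $K$ large. Let $m$ be the largest integer satisfying

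$$m+2(1+\lambda)T<K,\qquad T=C_0m. \tag{A3}$$

Then $m\ge cK$. Write $h_x=H_x(m)$ and $h_Q=\min_{x\in Q}h_x$. Call a tube $Q$ *blocked* if $h_Q<\infty$ and one of its ends $y$ has $h_y>h_Q+T$.

**Lemma 3.** *Any $N$ given disjoint tubes are all blocked with probability at most $(Ce^{-cm})^N$.*

*Proof.* Fix $Q$ and $x\in Q$. When $x$ is first active, start a trial of Lemma 2 from $x$, using the clocks from that time on. After a failure, start another trial as soon as $x$ is active. Stop at the first success. The trials only observe the clocks and do not affect the process.

Let $E_x(k)$ be the event that the clock of $x$ rings at least $k$ times in total during failed trials. Until a successful trial begins, $x$ can age only during failed trials. Therefore

$$H_x(k)<\infty\ \text{ and not }E_x(k)\quad\Longrightarrow\quad\text{a successful trial begins by time }H_x(k). \tag{A4}$$

Let $R$ be the number of rings of $x$ during one trial. By property 3,

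$$\mathbb P(\text{failure},R\ge k)\le\mathbb P\Big(\text{failure},\ \sigma>\frac{k}{2(1+\lambda)}\Big)+\mathbb P\big(\mathrm{Poisson}(k/2)\ge k\big)\le Ce^{-ck}.$$

By property 2, there are thus $\gamma,c'>0$, independent of $m$ and $x$, with $\mathbb E[e^{\gamma R};\text{failure}]\le1-c'$. Successive trials are independent copies, so

$$\mathbb P(E_x(k))\le e^{-\gamma k}\sum_{j\ge0}(1-c')^j\le Ce^{-\gamma k}. \tag{A5}$$

Let $F_x$ be the event that $h_Q<\infty$ and the clock of $x$ rings more than $2(1+\lambda)T$ times in $(h_Q,h_Q+T]$. Since $h_Q$ is a stopping time, $\mathbb P(F_x)\le e^{-cm}$.

Suppose that $h_Q<\infty$ and none of the events $E_x(m)$, $F_x$ with $x\in Q$ occurs. All ages in $Q$ are at most $m$ at time $h_Q$, so by (A3) they stay below $K$ through time $h_Q+T$. By (A4), a site attaining $h_Q$ starts a successful trial by time $h_Q$. This trial ends by time $h_Q+T$. By (D1) and (D2), its process $\zeta$ stays inside the active set throughout. Both ends therefore reach age $m$ in time, and $Q$ is not blocked.

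So each blocked tube has one of $2|Q|\le Cm$ exceptional events. Fix one such event for each of the $N$ tubes, and construct the clocks as follows.

- If the event for $Q$ is $E_x(m)$, read the clocks of $Q$ during the $j$th trial from the $j$th member of an independent sequence of copies.
- If it is $F_x$, read the clock of $x$ after time $h_Q$ from an independent copy.

Use the original clocks at all other places and times. Every switch occurs at a stopping time and leads to unread Poisson increments, so the law of the process is unchanged. The instructions do not conflict, because the tubes are disjoint.

Each chosen event is now contained in an event that depends only on the copies assigned to its tube, and the bounds above hold for these larger events. They are independent, so the joint probability is at most $(Ce^{-cm})^N$. Summing over the at most $(Cm)^N$ choices proves the lemma. ∎

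To start the propagation, take a tube $Q$ with an end at the origin. If a successful trial from the origin ever begins, then $h_Q<\infty$. Indeed, otherwise all ages in $Q$ would stay below $m$, so $\zeta$ would stay inside the active set and would bring the ends to age $m$. If $Q$ is also unblocked, then $h_0<\infty$. By (A4), (A5) and Lemma 3, for every $k\ge1$,

$$\mathbb P(h_0<\infty)\ge\mathbb P(H_0(k)<\infty)-Ce^{-\gamma k}-Ce^{-cK}. \tag{A6}$$

### 3. Percolation of tubes

**Lemma 4.** *Suppose that edges of $\mathbb Z^2$ are closed at random, and that any $N$ given edges are all closed with probability at most $p^N$, where $p$ is sufficiently small. With probability at least $1-Cp$, a given vertex starts an infinite open path with steps $e_1,e_2$. With probability at least $1-2Cp$, two given vertices are joined by an open path.*

*Proof.* If the set reachable by open steps $e_1,e_2$ is finite, its exterior boundary is a dual circuit around the vertex. Exactly half of the edges crossed by this circuit point outward in direction $e_1$ or $e_2$, and these edges are closed. The probability is at most $\sum_{\ell\ge4}\ell\,3^\ell p^{\ell/2}\le Cp$.

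Two distinct infinite open clusters would be separated by an infinite dual path crossing only closed edges. When $3p<1$, there is almost surely no such path. This gives the second claim. ∎

Let $d\ge2$. To each edge of the grid $L\mathbb Z^d$ attach the tube with the same ends, and call the edge closed if its tube is blocked. If $yy'$ is open and $h_y<\infty$, then $h_{y'}\le h_y+T$.

For $m>5$, edges without a common vertex have disjoint tubes. Any $N$ edges in a coordinate plane include at least $N/4$ edges with no common vertices. Hence Lemma 4 applies in every coordinate plane of the grid, with $p\le Ce^{-cK}$.

Along an infinite open path from the origin with steps $Le_1,Le_2$, distance $jL$ is reached by time $h_0+jT$. With $v=L/T=2a/C_0$, we obtain

$$\mathbb P\Big(\liminf_{t\to\infty}\frac{\xi(t)}t\ge v\Big)\ge\mathbb P(h_0<\infty)-Ce^{-cK}. \tag{A7}$$

Given $z\in\mathbb Z^d$, choose a grid vertex $y$ with $\|y-z\|_\infty\le L$. Changing one coordinate at a time and applying Lemma 4 at most $d$ times connects $0$ to $y$, except with probability $Ce^{-cK}$. Next, change the coordinates of $y$ to those of $z$ one at a time. For each change there is a tube that contains the old point and has the new point as an end. If these at most $d$ tubes are unblocked, then $h_y<\infty$ implies $h_z<\infty$. Therefore

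$$\inf_z\mathbb P(z\in V)\ge\mathbb P(h_0<\infty)-Ce^{-cK}. \tag{A8}$$

For $d=1$, apply Lemma 3 with $N=1$ and a union bound to the first $\lceil e^{c''K}\rceil$ grid tubes to the right of the origin. For sufficiently small $c''>0$, this gives

$$\mathbb P(\xi\ge e^{c''K})\ge\mathbb P(h_0<\infty)-Ce^{-cK}. \tag{A9}$$

### 4. Proofs of Theorems 2 and 3

For Theorem 3, fix $k$ with $Ce^{-\gamma k}<\eta/3$. By (F1), there is $t$ such that the CP of rate $\lambda'$ gives the origin age $k$ by time $t$ with probability at least $\theta(\lambda')-\eta/3$. This CP visits finitely many sites by time $t$. With probability tending to one as $K\to\infty$, none of their clocks rings $K$ times by then. In that case any $K$-delayed process contains the CP on $[0,t]$. Equations (A6)–(A8) complete the proof. ∎

For the learning models, fix $\lambda'\in(\lambda_c,\lambda)$. By (1), $K\to\infty$ as $r\to1$. The law of any fixed number of updates of active sites is continuous in $r$. The number of such updates by time $t$ is tight uniformly in $r$, by the branching bound. So the law of the process on $[0,t]$, including its ages, converges in total variation to that of the standard CP of rate $\lambda$.

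By (F1), it follows that $\liminf_{r\to1}\mathbb P(H_0(k)<\infty)\ge\theta(\lambda)$ for every $k$. Letting $k\to\infty$ in (A6) gives, in every dimension,

$$\liminf_{r\to1}\mathbb P(h_0<\infty)\ge\theta(\lambda). \tag{A10}$$

Apply the same convergence to the event of dying by time $t$ within distance $j$, and let $t,j\to\infty$. This gives

$$\lim_{j\to\infty}\limsup_{r\to1}\mathbb P(\xi>j)\le\theta(\lambda). \tag{A11}$$

Each quantity in Theorem 2 is at most $P_\infty=\mathbb P(\xi=\infty)$. The upper bounds thus follow from (A11), and the lower bounds from (A7), (A8) and (A10). ∎

## Appendix B: Locking of directions

### 1. Time spent at each level

Let $r>1$. Call the first activation of a site its *discovery*. For source learning, the *level* of $x$ is the number of activations it has made. For target and mutual learning, it is the number it has received.

At level $k\ge1$, some weight out of $x$ is at least $r^{\lceil k/2d\rceil}$, while weights toward unvisited sites equal one. While $x$ is active, it therefore makes discoveries at rate at most

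$$2d\lambda\,r^{-\lceil k/2d\rceil}. \tag{B1}$$

**Lemma 5.** *Given the history up to its entry into level $k\ge1$, the expected time that $x$ spends active at that level is at most $A=4d(2d+1/\lambda)$. This remains true if all attempts into a fixed set of sites are suppressed.*

*Proof.* For target and mutual learning, a level contains one active period, whose mean length is one.

For source learning, let $y$ be a neighbor of largest weight, so that $p_{xy}\ge1/2d$ throughout the level. Since $x$ has activated $y$ before, attempts into $y$ are not suppressed. Start at any stopping time at which $x$ is active at level $k$. If $y$ is active, it recovers before $x$ with probability $1/2$. Once $y$ is inactive, $x$ activates it at rate at least $\lambda/2d$. The recovery of $x$ and all activations of $y$ together have rate at most $1+2d\lambda$.

The level thus ends during the current active period with probability at least

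$$\frac12\cdot\frac{\lambda/2d}{1+2d\lambda}=\frac1A.$$

The expected number of active periods meeting the level is at most $A$, and each has mean remaining length one. ∎

### 2. Proof of Theorem 1

Condition on the history up to the discovery of a site $x\ge1$. Let $\mathbb E'$ refer to the process with attempts into $x+1$ suppressed, and let $Y$ be the time integral of the rate of these attempts. In the original process, $x+1$ is never visited with conditional probability $\mathbb E'e^{-Y}$.

In the suppressed process, $u_{x,x+1}=0$ and $u_{x,x-1}\ge k$ at level $k$. The suppressed rate is therefore at most $\lambda r^{-k}$ while $x$ is active. Level $0$ occurs only for source learning, and there the proof of Lemma 5 applies with $y=x-1$. Hence

$$\mathbb E'Y\le\lambda A\sum_{k\ge0}r^{-k}=\frac{(8\lambda+4)r}{r-1}.$$

Jensen's inequality gives $\mathbb E'e^{-Y}\ge\beta$. Iterating over $x=1,\dots,n$ and using reflection symmetry proves (a).

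If $C>8\lambda+4$, part (a) shows that $\mathbb P(\xi>e^{C/(r-1)})\to0$ as $r\downarrow1$. By (1), $K$ is of order $1/(r-1)$. Part (b) now follows from (A9)–(A11). ∎

### 3. Proof of Theorem 4(a)

For $\lambda<1$, the branching bound gives $\mathbb E|V|\le1/(1-\lambda)$. Assume therefore that $1\le\lambda\le c_dr$ with $c_d\le1/2$. Then $r\ge2$ and $A\le4d(2d+1)$.

Tile the lattice by cubes of side five. Suppress all attempts leaving a finite union $\Lambda$ of these cubes that contains the origin. It suffices to bound $\mathbb E|V|$ uniformly in $\Lambda$. Indeed, on any bounded time interval the restricted process agrees with the original one for large $\Lambda$, so Fatou's lemma applies.

Let $X$ be the number of discoveries made by sites at levels $k\ge1$. Summing (B1) over levels and visited sites, and using Lemma 5, gives

$$\mathbb EX\le\mu\,\mathbb E|V|,\qquad \mu=\frac{4d^2\lambda A}{r-1}\le32d^3(2d+1)c_d. \tag{B2}$$

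For target and mutual learning, only the origin can be active at level zero. Thus $|V|\le1+2d+X$, which proves the claim when $c_d$ is small.

For source learning, each site makes at most one discovery at level zero. Call a visited site *trapped* if all its neighbors were visited before it, and let $Z$ be the number of trapped sites. These sites make no discoveries, so $|V|-1\le(|V|-Z)+X$. That is,

$$Z\le1+X. \tag{B3}$$

We show that each newly entered cube has a fixed chance of containing a trapped site. Translate the cube to $[-2,2]^d$. From the site of first entry, follow a self-avoiding path in the outer shell to $2e_1$. This is possible because the shell is connected for $d\ge2$. Then visit

$$e_1,e_2,\dots,e_d,-e_1,\dots,-e_d,$$

passing between consecutive vectors of this list through their sum. Finally step to the center. This path is self-avoiding, has fewer than $5^d$ steps, and visits all neighbors of the center before the center itself.

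Require that the next rings among the $7^d$ clocks in $[-3,3]^d$ be exactly the successive attempts along this path. No other clock can activate a site of the cube, so all these attempts succeed. Each sender is at level zero and has uniform weights. Each step therefore has conditional probability

$$\frac1{7^d}\cdot\frac{\lambda}{1+\lambda}\cdot\frac1{2d}\ge\frac1{4d\,7^d}.$$

Given the history up to first entry, the center thus becomes trapped with probability at least $\delta_d=(4d\,7^d)^{-5^d}$.

At least $5^{-d}|V|-1$ cubes other than the initial one are entered, so $\mathbb EZ\ge\delta_d(5^{-d}\mathbb E|V|-1)$. Combining this with (B2) and (B3) gives

$$(5^{-d}\delta_d-\mu)\,\mathbb E|V|\le1+\delta_d.$$

For sufficiently small $c_d$, this bounds $\mathbb E|V|$ uniformly in $\Lambda$. ∎

## Appendix C: Spreading at large activation rates

We prove Theorem 4(b). Put $\tau=\sqrt{r/\lambda}\le1$. Let $S_x$ be the first time at which $x$ is active, and call $[S_x,S_x+\tau]$ the *window* of $x$. We construct the process from the following independent clocks.

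Each site $y$ has two recovery clocks of rate one. The first advances only during the windows of $y$ and its neighbors, and the second advances at all other times. The first runs for a total time of at most $(2d+1)\tau$. Call $y$ *stable* if this clock has no ring in its first $(2d+1)\tau$ units.

Each directed edge $(x,y)$ has a clock of rate $\lambda$, started at $S_x$, whose rings carry independent uniform marks $U\in[0,1]$. A ring is an attempt if $x$ is active and $U\le p_{xy}$. Call $x$ *fast* if each of its outgoing clocks has a ring with $U\le1/(2dr)$ in its first $\tau$ units.

Call $x$ *good* if it is fast and if it and all its neighbors are stable. Then

$$\mathbb P(x\text{ is not good})\le p_0:=(2d+1)^2\tau+2d\,e^{-1/(2d\tau)}.$$

These events are independent for sites at mutual $\ell^1$ distance at least three.

Suppose that $x$ is good and $S_x<\infty$. No edge at $x$ carries an activation before $S_x$. During the window of $x$, each such edge carries at most one, because neither endpoint recovers. Under each of the three rules, $u_{xy}\le1$ throughout the window, and hence $p_{xy}\ge1/(2dr)$. Since $x$ is fast, every neighbor $y$ has $S_y\le S_x+\tau$.

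In the plane spanned by $e_1$ and $e_2$, call the edge $\{x,x+e_i\}$ closed if $x$ is not good. Any $N$ edges have at least $N/2$ distinct starting sites, and at least $N/18$ of these lie in one residue class modulo three. Lemma 4 therefore applies with $p=p_0^{1/18}$, which tends to zero as $\lambda/r\to\infty$.

For $C_d$ large, the origin thus starts an infinite open path with steps $e_1,e_2$ with probability at least $1/2$. Its $j$th vertex is visited by time $j\tau\le j$, which proves the claim. ∎
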